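# Optimal Quantum Learning of a Unitary at Every Probability of Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of an unknown unitary from $N$ examples when the learning machine may declare failure. For every compact group and any number of input and output copies, we determine the optimal fidelity at every probability of success. The optimal machine stores the examples in parallel, applies a joint filter to the new input and the memory, and then measures and rotates. The theorem of Bisio *et al.* on the optimality of "measure-and-rotate" retrieval is the case of unit probability. For one copy of a completely unknown $d$-dimensional unitary, we express the whole trade-off, for all $N$ and $d$, through the largest eigenvalue of an explicit matrix, in closed form for qubits. We show that small failure probability $\delta$ and infidelity $\varepsilon$ require $\Theta(d^2/(\delta+\sqrt\varepsilon))$ examples, and that the limiting curve is governed by a Robin eigenvalue problem. We finally obtain the optimal trade-offs for the inversion of a stored unitary and for port-based teleportation.

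## I. Introduction

A finite quantum memory cannot hold a perfect program for an arbitrary unitary gate [1]. A machine that calls an unknown gate $N$ times, and later has to apply it to a new state, must therefore make errors or sometimes give up. How much accuracy can it gain by giving up with a prescribed probability?

The two extreme cases are understood. Bisio, Chiribella, D'Ariano, Facchini, and Perinotti [2] solved the case in which the machine never gives up. For a gate drawn from a group, they proved that it is optimal to call the examples in parallel, estimate the gate, and apply the estimate. Sedlák, Bisio, and Ziman [3] solved the case in which the machine never errs. For a completely unknown $d$-dimensional gate they found the optimal success probability
$$p_0=\frac{N}{N+d^2-1}.\tag{1}$$
Exact retrieval has also been optimized for phase gates and for pairs of unitaries [4,5]. The trade-off between probability and fidelity was posed as an open problem in Ref. [2], in connection with the alignment of reference frames [6].

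The situation is similar for port-based teleportation [7]. The optimal exact protocol [8] and the optimal deterministic protocol [9,10] are known, and the latter is equivalent to unitary estimation [11]. Strelchuk and Studziński [12] analyzed particular protocols that are both probabilistic and inexact. To our knowledge, the optimal curve between the extremes has not been determined for either task.

Here we determine both curves. Theorem 1 extends the theorem of Ref. [2], in its full generality, to every success probability. It shows that a single filter placed before the usual measurement is the only new ingredient needed. Theorem 2 solves the remaining optimization for $\mathrm U(d)$. Its main step is a proof that the optimal filter acts only on Young diagrams whose last row is empty. The gain can be large: for a qubit gate, a failure probability $2/N$ lowers the asymptotic infidelity from $\pi^2/N^2$ to $(\pi^2/4-2)/N^2$, about 21 times less. With a classical memory, no failure probability gains more than a factor of two.

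Sec. II fixes the notation. Sec. III contains the optimization, first for arbitrary groups (Subsec. III A), then for $\mathrm U(d)$ (Subsec. III B), followed by the scaling with $N$ and $d$ (Subsec. III C) and the comparison with classical memories (Subsec. III D). Sec. IV treats inversion and teleportation, and Sec. V concludes.

## II. Notation and framework

Let $G$ be a compact group with normalized Haar measure. The examples are $N$ uses of a finite-dimensional unitary representation $U_g$. The target is a unitary representation $V_g$ on a space $\mathcal H$ of dimension $D$. Learning $M$ copies corresponds to $V_g=U_g^{\otimes M}$. We write $|A\rangle\!\rangle=(A\otimes I)\sum_n|n\rangle|n\rangle$.

A learning machine consists of an arbitrary storing circuit with $N$ slots, followed by a retrieving instrument acting on the memory and the new input. A failure during storage can be recorded in the memory and announced at retrieval. The successful outcome defines a trace-nonincreasing operation on $\mathcal H$, with Kraus operators $A_n(g)$. We set
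$$p=\frac1D\int\!dg\sum_n\operatorname{Tr}[A_n(g)^\dagger A_n(g)],\qquad f=\frac1{D^2}\int\!dg\sum_n|\operatorname{Tr}[V_g^\dagger A_n(g)]|^2 .$$
Thus $p$ is the average success probability and $f/p$ is the channel fidelity conditional on success. We denote by $F(p)$ the supremum of $f/p$ over machines with success probability $p\in(0,1]$. It is nonincreasing, since successful runs can be discarded at random.

Let $U^j$ be the irreducible representations (irreps) of $G$, with spaces $\mathcal H_j$, dimensions $d_j$, and characters $\chi_j$. Let $J$ be the set of irreps contained in $U^{\otimes N}$. Let $m_{jK}$ be the multiplicity of $U^j$ in $U^K\otimes V$, which equals that of $U^K$ in $U^j\otimes\bar V$. Define
$$w_{jK}=\frac{m_{jK}d_jd_K}{D},\qquad P(j|K)=\frac{w_{jK}}{d_K^2},\qquad Q(K|j)=\frac{w_{jK}}{d_j^2}.$$
Counting dimensions shows that $P(\cdot|K)$ and $Q(\cdot|j)$ are probability distributions on the set of all irreps. We call $K$ a *sector* if $w_{jK}>0$ for some $j\in J$. We write $\mathbb E_K[x]=\sum_jP(j|K)x_{jK}$, and $\operatorname{Var}_K$ for the corresponding variance.

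A vector- or operator-valued function on $G$ has *type* $j$ if its entries are linear combinations of matrix elements of $U^j_g$. Different types are orthogonal in $L^2(G)$. The projection onto type $j$ is denoted by $\Gamma_j$, and it commutes with every $g$-independent linear map. For functions whose values are operators with domain $\mathcal H$ we use the inner product $\langle A,B\rangle=D^{-1}\int dg\operatorname{Tr}[A^\dagger B]$.

**Remark (what is assumed about storage).** Dilating the storing circuit to isometries, we may take the memory state to be a unit vector $\xi(g)$. Its entries are linear in $U_g^{\otimes N}$, so $\xi=\sum_{j\in J}\xi_j$ with $\xi_j$ of type $j$. This is the only property of storage used in our upper bounds. In particular, they cover all adaptive circuits.

## III. Optimization of probabilistic learning

### A. Arbitrary groups

We bound all machines by a finite-dimensional optimization, and then construct a machine that meets the bound.

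**Lemma 1 (Multiplication by the target).** *If a vector-valued function $k$ has type $K$, then $[\Gamma_j(V\otimes k)]V^\dagger$ also has type $K$, and*
$$\|\Gamma_j(V\otimes k)\|^2=P(j|K)\,\|k\|^2 .$$

*Proof.* Working entry by entry, we may take $k(g)=\operatorname{Tr}[CU^K_g]$, so that $\|k\|^2=\operatorname{Tr}[C^\dagger C]/d_K$. Let $\Pi$ project onto the isotypic component $j$ of $U^K\otimes V$. Then
$$[\Gamma_j(kV)](g)\,V_g^\dagger=\operatorname{Tr}_{\mathcal H_K}[(C\otimes I)\,\Pi\,(U^K_g\otimes I)],$$
which has type $K$. By Schur orthogonality its squared norm is $\operatorname{Tr}[(C^\dagger C\otimes I)\Pi]/(Dd_K)$. Schur's lemma gives $\operatorname{Tr}_{\mathcal H}\Pi=(m_{jK}d_j/d_K)I$, and the claim follows. ∎

Call a pair $(u,x)$ *admissible* if
$$\sum_{j\in J}d_j^2u_j^2=1,\qquad 0\le x_{jK}\le u_j,$$
with $u_j=0$ for $j\notin J$. Define
$$p(x)=\sum_{j,K}w_{jK}x_{jK}^2=\sum_Kd_K^2\,\mathbb E_K[x^2],\qquad f(x)=\sum_Kd_K^2\,\mathbb E_K[x]^2.\tag{2}$$

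**Lemma 2 (Bound on arbitrary machines).** *For every machine there is an admissible pair with $p=p(x)$ and $f\le f(x)$.*

*Proof.* Put $u_j=\|\xi_j\|/d_j$. Dilate the successful branch of retrieval to a contraction $W$ from $\mathcal H\otimes\text{memory}$ to $\mathcal H\otimes\text{environment}$. Define
$$A_j=W(I\otimes\xi_j),\qquad B_j=A_jV^\dagger,\qquad B_{jK}=\Gamma_KB_j=W\,\Gamma_K(V^\dagger\otimes\xi_j).$$
The function $A_j$ has type $j$. Using the orthogonality of types twice gives
$$p=\sum_j\|A_j\|^2=\sum_j\|B_j\|^2=\sum_{j,K}\|B_{jK}\|^2 .$$
Since $V^\dagger$ is the transpose of $\bar V$, Lemma 1 applied to $\bar V$ gives $\|B_{jK}\|^2\le Q(K|j)\|\xi_j\|^2=w_{jK}u_j^2$. We may therefore write $\|B_{jK}\|^2=w_{jK}x_{jK}^2$, with $(u,x)$ admissible and $p=p(x)$.

Now let $k_{jK}=\operatorname{Tr}_{\mathcal H}[B_{jK}]/D$, a function of type $K$ with values in the environment. Then
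$$f=\sum_K\Big\|\sum_jk_{jK}\Big\|^2.\tag{3}$$
For $k=k_{jK}$ we have
$$\|k\|^2=\langle I\otimes k,B_j\rangle=\langle V\otimes k,A_j\rangle=\langle\Gamma_j(V\otimes k),A_j\rangle=\langle[\Gamma_j(V\otimes k)]V^\dagger,B_{jK}\rangle,$$
where the last step uses the first assertion of Lemma 1. Its second assertion and the Cauchy–Schwarz inequality yield
$$\|k_{jK}\|\le\sqrt{P(j|K)}\,\|B_{jK}\|=d_KP(j|K)x_{jK}.$$
The triangle inequality in Eq. (3) gives $f\le f(x)$. ∎

To meet the bound we use the storage states and the covariant measurement of Ref. [2]. On $\bigoplus_{j\in J}\mathcal H_j\otimes\mathcal H_j$ define
$$|\varphi_g\rangle=\bigoplus_j\sqrt{d_j}\,u_j|U^j_g\rangle\!\rangle,\qquad|\eta_h\rangle=\bigoplus_j\sqrt{d_j}\,|U^j_h\rangle\!\rangle .$$
The state $|\varphi_g\rangle$ is prepared by calling the $N$ examples in parallel, with the second factors serving as an untouched reference. By Schur orthogonality, $|\eta_h\rangle\langle\eta_h|\,dh$ is a POVM.

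Let $\Pi_{jK}$ act on the reference $\mathcal H_j$ and the input $\mathcal H$, projecting onto the isotypic component $\bar U^K$ of $\bar U^j\otimes V$. Our filter succeeds with Kraus operator
$$\Lambda=\bigoplus_jI_j\otimes\sum_K\frac{x_{jK}}{u_j}\,\Pi_{jK},$$
where $0/0=0$. It is a contraction whenever $(u,x)$ is admissible.

**Theorem 1 (Optimal probabilistic retrieval).** *For every $p\in(0,1]$,*
$$F(p)=\frac1p\max\{f(x):(u,x)\text{ admissible},\ p(x)=p\}.\tag{4}$$
*The optimum is attained by storing $|\varphi_g\rangle$, applying the filter $\Lambda$, measuring the memory with the POVM $|\eta_h\rangle\langle\eta_h|$, and performing $V_h$ on the input. The performance of this machine does not depend on $g$. One can take $x_{jK}=\min\{u_j,\tau_K\}$ for suitable thresholds $\tau_K$.*

*Proof.* By Lemma 2 and compactness, it is enough to realize $p(x)$ and $f(x)$ for each admissible pair. Block $j$ has probability $d_j^2u_j^2$, and its reference is maximally mixed. Since $\operatorname{Tr}\Pi_{jK}/(d_jD)=Q(K|j)$, the filter succeeds with probability $p(x)$.

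Put $s=g^{-1}h$. The Kraus operator for outcome $h$ is
$$A_h(g)=V_h\langle\eta_h|\Lambda|\varphi_g\rangle=V_g\sum_{j,K}d_jx_{jK}\operatorname{Tr}_{\mathcal H_j}[(\bar U^j_s\otimes V_s)\Pi_{jK}].$$
Hence
$$\frac1D\operatorname{Tr}[V_g^\dagger A_h(g)]=\sum_Kd_K\,\mathbb E_K[x]\,\overline{\chi_K(s)} .$$
Integrating the squared modulus over $h$ gives $f(x)$, for every $g$.

For the last assertion, fix $K$ and choose $\tau\ge0$ so that $x'_j=\min\{u_j,\tau\}$ has $\mathbb E_K[x'^2]=\mathbb E_K[x^2]$. If this number is zero there is nothing to prove. Otherwise $\tau>0$. For each $j$ we have $(x_j'-x_{jK})(2\tau-x_j'-x_{jK})\ge0$, as one checks separately for $x'_j=u_j$ and $x'_j=\tau$. Averaging gives $\mathbb E_K[x']\ge\mathbb E_K[x]$. ∎

Equation (4) is a concave maximization with linear constraints in the variables $u_j^2$ and $x_{jK}^2$. At $p=1$ the constraints force $x_{jK}=u_j$ whenever $w_{jK}>0$. The filter then disappears and
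$$F(1)=\max_u\frac1{D^2}\sum_K\Big(\sum_jm_{jK}d_ju_j\Big)^2,$$
which is the result of Ref. [2]. At the other extreme, $p(x)-f(x)=\sum_Kd_K^2\operatorname{Var}_K[x]$, so retrieval is exact precisely when the filter equalizes the amplitudes in each sector.

Filters that clip amplitudes are familiar from estimation with abstention and from probabilistic state conversion [13,14]. Here the filter must also act on the new input, as Subsec. III D shows.

### B. A completely unknown unitary

For the rest of Sec. III, let $G=\mathrm U(d)$ with $d\ge2$, let $U=V$ be the defining representation, and let $N\ge1$. Irreps are labeled by dominant integer weights $\kappa_1\ge\dots\ge\kappa_d$. We have $J=Y_N$, where $Y_n$ is the set of Young diagrams with $n$ boxes and at most $d$ rows. An *edge* $\kappa\to\kappa'$ is a pair of dominant weights with $\kappa'=\kappa+e_i$ for some unit vector $e_i$.

With $\ell_i=\kappa_i+d-i$, the Pieri rule and the Weyl dimension formula give
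$$P_i(\kappa):=P(\kappa+e_i|\kappa)=\frac1d\prod_{k\ne i}\Big(1+\frac1{\ell_i-\ell_k}\Big),$$
$$Q_i(\kappa):=Q(\kappa-e_i|\kappa)=\frac1d\prod_{k\ne i}\Big(1-\frac1{\ell_i-\ell_k}\Big).$$
These products vanish exactly when $\kappa+e_i$, respectively $\kappa-e_i$, is not dominant. Define
$$\mathsf Pa(\kappa)=\sum_iP_i(\kappa)a(\kappa+e_i),\qquad\mathsf Qa(\kappa)=\sum_iQ_i(\kappa)a(\kappa-e_i).$$
The operators $\mathsf P$ and $\mathsf Q$ commute. In either order, the $(\kappa,\nu)$ entry of their product is $d_\nu/(d^2d_\kappa)$ times the multiplicity of $U^\nu$ in $U^\kappa\otimes U\otimes\bar U$.

There are two kinds of sectors. The *regular* sectors are the $\alpha\in Y_{N-1}$, and all edges starting from them end in $Y_N$. The *boundary* sectors are the weights $j-e_d$ with $j\in Y_N$ and $j_d=0$. From such a sector, only the edge to $j$ ends in $Y_N$. For $j_d=0$ put
$$q_j=Q_d(j)=\frac1d\prod_{k<d}\Big(1+\frac1{j_k+d-k}\Big),\qquad r_j=P_d(j-e_d)=\frac1{d^2q_j}<\frac1d,$$
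and put $q_j=r_j=0$ otherwise.

Let $T$ be the teleportation matrix of Ref. [9], the symmetric matrix indexed by $Y_N$ with
$$v^{\mathsf T}Tv=\frac1{d^2}\sum_{\alpha\in Y_{N-1}}\Big(\sum_{j:\,\alpha\to j}v_j\Big)^2 .$$
For $0\le\mu\le1$ define
$$H_\mu=T+\operatorname{diag}(q_j\theta_j),\qquad\theta_j=\max\{\mu,r_j\}.\tag{5}$$
This matrix is positive semidefinite and has nonnegative entries. It is irreducible, because any two diagrams in $Y_N$ are connected by moving one box at a time. Its largest eigenvalue $\lambda(\mu)$ therefore has a unique positive unit eigenvector, which we write as $v_j=d_ju_j^*$.

For a function $u$ on $Y_N$, define a function $y$ on sectors by
$$y(\alpha)=\mathsf Pu(\alpha)\quad(\alpha\in Y_{N-1}),\qquad y(j-e_d)=\theta_ju_j\quad(j_d=0),\tag{6}$$
and set $y=0$ on other weights. In the coordinates $u_j=v_j/d_j$, the matrix $H_\mu$ acts as $u\mapsto(\mathsf Qy)|_{Y_N}$.

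The next two lemmas will show that $u^*$ needs no filtering in regular sectors.

**Lemma 3 (Averaging preserves inequalities along edges).** *Let $\kappa\to\kappa'=\kappa+e_i$ be an edge.*

*(i) For $k\ne i$, $P_k(\kappa')\ge P_k(\kappa)$ and $Q_k(\kappa)\ge Q_k(\kappa')$.*

*(ii) If $a(\nu)\ge b(\nu')$ on all edges $\nu\to\nu'$ with $\nu'$ of the form $\kappa'+e_k$, then $\mathsf Pa(\kappa)\ge\mathsf Pb(\kappa')$.*

*(iii) If $a(\nu)\ge b(\nu')$ on all edges $\nu\to\nu'$ with $\nu$ of the form $\kappa-e_k$, then $\mathsf Qa(\kappa)\ge\mathsf Qb(\kappa')$.*

*Proof.* Passing from $\kappa$ to $\kappa'$ lowers the integer $\ell_k-\ell_i$ by one without changing its sign, and so raises its reciprocal. The other factors of $P_k$ and $Q_k$ are unchanged and nonnegative. This proves (i).

Since $\sum_kP_k=\sum_kQ_k=1$, we have the identities
$$\begin{aligned}\mathsf Pa(\kappa)-\mathsf Pb(\kappa')={}&P_i(\kappa')[a(\kappa')-b(\kappa'+e_i)]+\sum_{k\ne i}P_k(\kappa)[a(\kappa+e_k)-b(\kappa'+e_k)]\\&+\sum_{k\ne i}[P_k(\kappa')-P_k(\kappa)][a(\kappa')-b(\kappa'+e_k)],\\
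\mathsf Qa(\kappa)-\mathsf Qb(\kappa')={}&Q_i(\kappa)[a(\kappa-e_i)-b(\kappa)]+\sum_{k\ne i}Q_k(\kappa')[a(\kappa-e_k)-b(\kappa'-e_k)]\\&+\sum_{k\ne i}[Q_k(\kappa)-Q_k(\kappa')][a(\kappa-e_k)-b(\kappa)].\end{aligned}$$
By (i) all coefficients are nonnegative, and each nonzero coefficient multiplies a difference along an edge of the stated form. ∎

**Lemma 4 (Slow variation of the optimal amplitudes).** *For every edge $\alpha\to j$ with $\alpha\in Y_{N-1}$,*
$$\mu\,u_j^*\le\mathsf Pu^*(\alpha).\tag{7}$$
*The same holds if $\theta_j$ is replaced by $\mu$ in Eqs. (5) and (6).*

*Proof.* Let $\mathcal K$ be the closed cone of nonnegative functions on $Y_N$ satisfying these inequalities. It contains the constant function $1$, whose normalized iterates under $u\mapsto\mathsf Qy$ converge to $u^*$. It therefore suffices to show that this map preserves $\mathcal K$.

Let $u\in\mathcal K$. Since $\theta_j\ge\mu$, we have $y(K)\ge\mu u_j$ on every edge $K\to j$ ending in $Y_N$. We claim that
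$$\mathsf Py(\gamma)\ge\mu\,y(\gamma')\tag{8}$$
on every edge $\gamma\to\gamma'$ with $\gamma=\alpha-e_k$ and $\alpha\in Y_{N-1}$.

If $\gamma'\in Y_{N-1}$, Lemma 3(ii) gives $\mathsf Py(\gamma)\ge\mu\mathsf Pu(\gamma')=\mu y(\gamma')$.

Otherwise $\alpha_d=0$, $\gamma=\alpha-e_d$, and $\gamma'=\gamma+e_i$ with $i<d$. Then $j=\alpha+e_i$ lies in $Y_N$ and $y(\gamma')=\theta_ju_j$. If $\theta_j=\mu$, we apply the case just proved to the edge $\gamma\to\alpha$:
$$\mathsf Py(\gamma)\ge\mu y(\alpha)\ge\mu^2u_j=\mu y(\gamma').$$
If instead $\theta_j=r_j=P_d(\gamma')$, we keep two terms of $\mathsf Py(\gamma)$:
$$\mathsf Py(\gamma)\ge P_d(\gamma)y(\alpha)+P_i(\gamma)y(\gamma')\ge[P_d(\gamma)+P_i(\gamma)]\,\mu u_j .$$
By Lemma 3(i), no $P_k$ with $k\ne i,d$ decreases from $\gamma$ to $\gamma'$. Hence $P_d(\gamma)+P_i(\gamma)\ge P_d(\gamma')=\theta_j$, which completes the proof of Eq. (8).

Finally, for an edge $\alpha\to j$ with $\alpha\in Y_{N-1}$, commutativity, Eq. (8), and Lemma 3(iii) give
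$$\mathsf P\mathsf Qy(\alpha)=\mathsf Q\mathsf Py(\alpha)\ge\mu\,\mathsf Qy(j).$$
Thus $\mathsf Qy\in\mathcal K$. ∎

**Theorem 2 (Optimal trade-off for $\mathrm U(d)$).** *For all $N$, $d$, and $p\in(0,1]$,*
$$F(p)=\min_{0\le\mu\le1}\frac{\lambda(\mu)-\mu(1-p)}{p}.\tag{9}$$
*For each $p\ge p_0$ there is a $\mu$ for which an optimal machine stores the amplitudes $u^*$ and accepts every regular sector. It accepts the boundary sector $j-e_d$ if $r_j>\mu$, rejects it if $r_j<\mu$, and accepts it with a suitable probability if $r_j=\mu$.*

*Proof.* Fix $\mu$, let $y^*$ correspond to $u^*$ through Eq. (6), and let $(u,x)$ be any admissible pair. In every sector,
$$\mathbb E_K[x]^2\le\sum_{j\in Y_N}P(j|K)\,\frac{y^*(K)}{u^*_j}\,x_{jK}^2 .$$
In a regular sector this is the Cauchy–Schwarz inequality. In a boundary sector it follows from $r_j\le\theta_j$. By Lemma 4 and $\theta_j\ge\mu$, we have $y^*(K)/u_j^*\ge\mu$ on every edge ending in $Y_N$. Consequently
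$$\begin{aligned}f(x)-\mu p(x)&\le\sum_{j\in Y_N,K}w_{jK}\Big(\frac{y^*(K)}{u_j^*}-\mu\Big)x_{jK}^2\\&\le\sum_{j\in Y_N}d_j^2u_j^2\Big(\frac{\mathsf Qy^*(j)}{u_j^*}-\mu\Big)=\lambda(\mu)-\mu .\end{aligned}\tag{10}$$
This proves the upper bound in Eq. (9). For the machines in the statement, both inequalities in Eq. (10) are equalities.

For fixed $\mu$, the failure probabilities of these machines fill the interval
$$\Big[\sum_{r_j<\mu}q_jv_j^2,\ \sum_{r_j\le\mu}q_jv_j^2\Big].$$
The eigenvector $v$ is continuous in $\mu$, so the union of these intervals is connected. At $\mu=0$ the machine has $p=1$. At $\mu=1$ the eigenvector $u^*$ is constant, $\lambda(1)=1$, and
$$f=p=\frac{\sum_{\alpha\in Y_{N-1}}d_\alpha^2}{\sum_{j\in Y_N}d_j^2}=p_0,$$
by the identity $\sum_{j\in Y_n}d_j^2=\binom{n+d^2-1}{n}$. Hence the bound is attained for every $p\in[p_0,1]$. For $p<p_0$, random discarding attains the bound with $\mu=1$. ∎

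For qubits the eigenvalue problem can be solved by hand. Label the diagrams by $n=d_j\in\{N+1,N-1,\dots\}$. Only $n=N+1$ has an empty last row, with $q=\frac{N+2}{2N+2}$ and $r=\frac{N+1}{2N+4}$. For $n<N+1$ we have $(Tv)_n=(v_{n-2}+2v_n+v_{n+2})/4$, with $v_0=0$ and $v_{-1}=-v_1$, while $(Tv)_{N+1}=(v_{N-1}+v_{N+1})/4$.

For $0<k\le\pi/(N+3)$, the positive vector $v_n\propto\sin nk$ is thus an eigenvector of $T+\mu\operatorname{diag}(q_j)$, with eigenvalue $\cos^2k$, when $\mu$ equals
$$\mu(k)=\frac{(N+1)\cos k\,\sin[(N+2)k]}{(N+2)\sin[(N+1)k]}.$$
The largest eigenvalue increases strictly with $\mu$, so $\mu(k)$ decreases from $1$ to $r$ on this interval. Summing $\sin^2nk$ to normalize $v$, we obtain
$$1-p=qv_{N+1}^2=\frac{2(N+2)\sin^2[(N+1)k]}{(N+1)\Big(N+2-\dfrac{\sin[(2N+4)k]}{\sin2k}\Big)},\qquad F=\frac{\cos^2k-\mu(k)(1-p)}{p}.$$
The rest of the curve, up to $p=1$, corresponds to $\mu=r$ and is given by $pF=\cos^2\frac{\pi}{N+3}-r(1-p)$. It ends at the known estimation fidelity [15].

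Setting $k=z/N$ with $0<z<\pi$ and letting $N\to\infty$ gives
$$N(1-p)\to c=\frac{4z\sin^2z}{2z-\sin2z},\qquad N^2(1-F)\to z^2-(1-z\cot z)\,c .$$
The example in the Introduction is $z=\pi/2$.

### C. Scaling with the number of examples

For deterministic learning the infidelity is known to scale as $d^4/N^2$ [11,16,17]. The next bound treats error and failure together, uniformly in the dimension.

**Theorem 3 (Number of examples).** *Every machine with $p\ge1-\delta$ and $f/p\ge1-\varepsilon$ satisfies*
$$\delta+\sqrt\varepsilon\ge\frac{d^2-2}{4(N+d^2)}.\tag{11}$$
*If $0<\eta:=\delta+\sqrt\varepsilon\le1/16$, the least $N$ for which such a machine exists lies between $d^2/(16\eta)$ and $\lceil4d^2/\eta\rceil$.*

*Proof.* Take the admissible pair from Lemma 2. Let $t=N/d+(d-1)/2$, the mean of $\ell_1(j),\dots,\ell_d(j)$ for every $j\in Y_N$. On each edge $K\to j=K+e_i$ starting from a sector, put $\phi_{jK}=t/(t+\ell_i(j))\in(0,1]$.

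In sector $K$, consider the unit vectors proportional to $(\sqrt{P(j|K)})_j$ and $(\sqrt{P(j|K)}\,x_{jK})_j$. Their trace distance bounds the difference between their expectations of $\phi$. Hence
$$\mathbb E_K[\phi x^2]-\mathbb E_K[\phi]\,\mathbb E_K[x^2]\le\sqrt{\mathbb E_K[x^2]\operatorname{Var}_K[x]} .$$
Summing with weights $d_K^2$ and using Cauchy–Schwarz, we find
$$\sum_{j,K}w_{jK}x_{jK}^2(\phi_{jK}-\mathbb E_K[\phi])\le\sqrt{p\,(p-f(x))}\le\sqrt\varepsilon .$$
Replacing $x_{jK}^2$ by $u_j^2$ raises the left side by at most $1-p\le\delta$. Therefore
$$\delta+\sqrt\varepsilon\ge\min_{j\in Y_N}b_j,\qquad b_j=\sum_KQ(K|j)(\phi_{jK}-\mathbb E_K[\phi]).$$

We evaluate $b_j$ by partial fractions, as in Kerov's theory of transition measures [18]. For any dominant $\kappa$, comparing residues in $t$ gives
$$\prod_i\Big(1+\frac1{t+\ell_i}\Big)=1+d\sum_i\frac{Q_i(\kappa)}{t+\ell_i},\qquad\prod_i\Big(1-\frac1{t+\ell_i+1}\Big)=1-d\sum_i\frac{P_i(\kappa)}{t+\ell_i+1}.$$
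Let $R$ be the first product at $\kappa=j$. At $\kappa=j-e_i$ the second product equals $R^{-1}[1-(t+\ell_i(j))^{-2}]$. Thus
$$b_j=\frac t{dR}\Big[(R-1)^2-\sum_i\frac{Q_i(j)}{(t+\ell_i(j))^2}\Big]\ge\frac td\,\frac{R-1}{R}\Big(R-1-\frac1{dt}\Big).$$
By convexity, $R-1\ge\sum_i(t+\ell_i(j))^{-1}\ge d/(2t)$. It follows that
$$b_j\ge\frac{d^2-2}{2d(2t+d)}=\frac{d^2-2}{4N+4d^2-2d},$$
which proves Eq. (11). Since $d^2-2\ge d^2/2$, we also get $N\ge d^2/(8\eta)-d^2\ge d^2/(16\eta)$.

For the upper bound on $N$, exact retrieval suffices if $\delta\ge\eta/2$. Otherwise $\sqrt\varepsilon\ge\eta/2$, and it suffices to know that
$$1-F(1)\le4d^4/N^2.\tag{12}$$
We check this with a variant of the sine states of Ref. [16]. Let $L=\lfloor2N/((d-1)(d+2))\rfloor$. If $L=0$, Eq. (12) is trivial. Otherwise use the diagrams with $j_i=(d-i)L+k_i-1$ for $i\ge2$, where $1\le k_i\le L$, and put the remaining boxes in the first row. Their row lengths decrease strictly. Give them amplitudes $v_j\propto\prod_{i\ge2}\sin\frac{\pi k_i}{L+1}$. Without a filter,
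$$f=\frac1{d^2}\sum_{a,b=1}^d\sum_jv_jv_{j-e_a+e_b}.$$
Each inner sum equals $1$, $\cos\frac\pi{L+1}$, or $\cos^2\frac\pi{L+1}$. So $\sqrt{1-f}\le\pi/(L+1)\le2d^2/N$, using $(d-1)(d+2)\le9d^2/8$. ∎

At fixed $d$ we can identify the limiting curve exactly. Let
$$\Omega=\Big\{z_1\ge\dots\ge z_d\ge0,\ \sum_iz_i=1\Big\},$$
with measure $dz_2\cdots dz_d$. Let $\Omega_0$ be its face $z_d=0$, with measure $dz_2\cdots dz_{d-1}$ (a unit point mass if $d=2$). With $\Delta(z)=\prod_{i<k}(z_i-z_k)$, define the Robin eigenvalue
$$E(\beta)=\frac1d\inf_\psi\frac{\int_\Omega|\nabla\psi|^2\Delta^2+\beta\int_{\Omega_0}\psi^2\Delta^2}{\int_\Omega\psi^2\Delta^2}.\tag{13}$$
Here $\psi$ ranges over nonzero real Lipschitz functions, and $\nabla$ is the Euclidean gradient in the hyperplane $\sum_iz_i=1$. A Dirichlet eigenvalue on $\Omega$ was used for deterministic teleportation in Ref. [19].

**Theorem 4 (Limiting trade-off).** *For fixed $d$ and $c>0$,*
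$$\lim_{N\to\infty}N^2\,[1-F(1-c/N)]=\max_{\beta\ge0}\,[E(\beta)-c\beta].$$

*Proof.* Put $E_N(\beta)=N^2[1-\lambda(1-\beta/N)]$. We first show that $E_N(\beta)\to E(\beta)$. For large $N$ we have $\mu=1-\beta/N\ge1/d$, so $\theta_j=\mu$. The variational principle gives
$$E_N(\beta)=\min_u\frac{N^2\sum_{\alpha\in Y_{N-1}}d_\alpha^2\sum_{i<k}P_i(\alpha)P_k(\alpha)(u_{\alpha+e_i}-u_{\alpha+e_k})^2+\beta N\sum_jq_jd_j^2u_j^2}{\sum_jd_j^2u_j^2}.$$
Up to a common factor, $d_j=\Delta(j/N)+O(1/N)$, and likewise for $d_\alpha$. The numbers $P_i$ and $q_j$ are at most $1$. They tend to $1/d$ uniformly on compact subsets of the relative interiors of $\Omega$ and $\Omega_0$, respectively.

Insert $u_j=\psi(j/N)$ with $\psi$ smooth. Convergence of Riemann sums, together with $\sum_{i<k}(\partial_i\psi-\partial_k\psi)^2=d|\nabla\psi|^2$, gives the expression minimized in Eq. (13). By mollification, smooth functions give the same infimum as Lipschitz ones. Thus $\limsup E_N\le E$.

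For the converse we use Lemma 4. In a regular sector, the numbers $1-\mu u^*_j/\mathsf Pu^*(\alpha)$ are nonnegative and have mean $\beta/N$. Each has probability $d_j/(d\,d_\alpha)\ge1/d^2$. Hence
$$1-d^2\beta/N\le\frac{\mu u_j^*}{\mathsf Pu^*(\alpha)}\le1 .$$
Moving one box therefore changes $\log u^*$ by $O(1/N)$. Any $j,j'\in Y_N$ are joined by $\|j-j'\|_1/2$ such moves, so $\log u^*$ is Lipschitz in $j/N$, uniformly in $N$.

Rescale so that $\max u^*=1$, and extend $\log u^*$ to the hyperplane with the same Lipschitz constant. Along a subsequence realizing $\liminf E_N$, the Arzelà–Ascoli theorem gives uniform convergence of $u^*$ on $\Omega$ to a positive Lipschitz function $\psi$. The normalized denominator and boundary term then converge to their integrals. On interior compact sets, the difference quotients $N(u^*_{\alpha+e_i}-u^*_{\alpha+e_k})$, viewed as step functions, are bounded. Summation by parts shows that they converge weakly in $L^2$ to $(\partial_i-\partial_k)\psi$. Weak lower semicontinuity, followed by exhaustion of the interior, yields $\liminf E_N\ge E$.

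Finally, for $p=1-c/N$, Eq. (9) reads
$$N^2p\,[1-F(p)]=\max_{0\le\beta\le N}[E_N(\beta)-c\beta].$$
The functions $E_N$ are nondecreasing, vanish at $0$, and are at most $4d^4$, by Eq. (12) and $\lambda(0)=F(1)$. The maximum may thus be restricted to $\beta\le4d^4/c$, and the same is true for $E$. The limit $E$ is continuous, since it is concave and $0\le E(\beta)\le\mathrm{const}\cdot\beta$. Pointwise convergence of monotone functions to a continuous limit is uniform on compact intervals, and the theorem follows. ∎

### D. Comparison with a classical memory

At $p=1$ a classical memory is optimal [2]. This property does not extend to the whole curve.

**Proposition 1 (Limit on classical memories).** *Suppose the memory is measured before the input arrives, and an arbitrary trace-nonincreasing operation is then chosen according to the outcome. Then $f/p\le\sqrt{F(1)}$ for every $p>0$. In particular, the conditional infidelity is at least $[1-F(1)]/2$.*

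*Proof.* Such a machine has Kraus operators of the form $a(g)A$, where $A$ is constant and $a$ is a scalar function with types in $J$. It suffices to prove, for $\|a\|=1$, that
$$\|a\operatorname{Tr}[U^\dagger A]\|^2\le d\sqrt{F(1)}\,\operatorname{Tr}[A^\dagger A].\tag{14}$$
Write $a(g)=\sum_j\sqrt{d_j}\operatorname{Tr}[U^j_gC_j]$. The unit vector $\bigoplus_j|U^j_gC_j\rangle\!\rangle$ can be prepared from the examples, and its overlap with $|\eta_h\rangle$ is $a(h^{-1}g)$. Measuring and rotating is a deterministic machine, so $\|a\operatorname{Tr}U^\dagger\|\le d\sqrt{F(1)}$. Translating $a$ gives the same bound on $\|a\operatorname{Tr}[U^\dagger A]\|$ for every unitary $A$.

For a unit vector $k\in L^2(G)$, let $X=\int dg\,\overline{k(g)}\,a(g)U_g^\dagger$. The preceding bound gives $\|X\|_1\le d\sqrt{F(1)}$, and Cauchy–Schwarz gives $\|X\|_\infty\le1$. Hence $\operatorname{Tr}[X^\dagger X]\le d\sqrt{F(1)}$. Equation (14) follows by maximizing $|\operatorname{Tr}[XA]|$ over $k$. ∎

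## IV. Optimal probabilistic inversion and teleportation

Suppose first that the machine must retrieve $V_g^\dagger$, for an arbitrary compact group. With $h=g^{-1}$ the target becomes $V_h$, and the memory has types $\bar U^j$, $j\in J$, as a function of $h$. The required storage states are available, because $|\bar U^j_h\rangle\!\rangle$ is $|U^j_g\rangle\!\rangle$ with its factors exchanged. Theorem 1 therefore solves this problem, with $J$ replaced by the set of conjugate irreps.

Ref. [2] identifies this inversion task with the realignment of reference frames, so we obtain the trade-off asked for there. For $\mathrm{SU}(2)$ all irreps are self-conjugate, and the qubit formulas of Subsec. III B apply unchanged.

In port-based teleportation, Alice and Bob share an arbitrary state, with Bob holding $N$ ports of dimension $d$. Alice measures her share together with the input, and announces either a port or failure. Bob keeps the announced port. Define $p$, $f$, and the optimum $F_{\rm PBT}(p)$ as in Sec. II, with the identity as target.

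**Theorem 5 (Optimal trade-off for teleportation).** *Let $\lambda'(\mu)$ be the largest eigenvalue of $T+\mu\operatorname{diag}(q_j)$. For all $N$, $d$, and $p\in(0,1]$,*
$$F_{\rm PBT}(p)=\min_{0\le\mu\le1}\frac{\lambda'(\mu)-\mu(1-p)}{p}.$$

*Proof.* Applying $U_g$ to each port turns a teleportation protocol into a learning machine with the same $p$ and $f$. In the amplitude $\sum_{j,K}k_{jK}$ of Lemma 2, the gate on the selected port cancels against $U_g^\dagger$ under the partial trace. The amplitude is therefore linear in $U_g^{\otimes(N-1)}$, and boundary sectors contribute nothing to Eq. (3). The derivation of Eq. (10) now works with $\theta_j=\mu$, a case covered by Lemma 4. It gives
$$f+\mu(1-p)\le\lambda'(\mu).\tag{15}$$

For attainability, Alice uses the square-root measurement and declares failure outside its support, as in Ref. [12]. Let $A_i$ be her ports and $C$ the input, and put $S=\sum_i|I\rangle\!\rangle\langle\!\langle I|_{A_iC}$. The effects are $S^{-1/2}|I\rangle\!\rangle\langle\!\langle I|_{A_iC}S^{-1/2}$. Let $\Pi_j$ be the Young projector, of rank $d_jn_j$, where $n_j$ is the dimension of the corresponding irrep of the symmetric group. Let $\Xi_{jK}$ be the part of $\Pi_j\otimes I_C$ in the isotypic component $K$ of $U^{\otimes N}\otimes\bar U$. We use the following known identities (Ref. [8]; Ref. [10], Lemmas 2 and 3 and Eq. (4.20)), in which $\alpha\to j$ is an edge with $\alpha\in Y_{N-1}$:
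$$S=\sum_{\alpha\to j}\frac{Nd_jn_\alpha}{d_\alpha n_j}\,\Xi_{j\alpha},\qquad\langle\!\langle I|\Xi_{j\alpha}|I\rangle\!\rangle_{A_1C}=\frac{d_j}{d_\alpha}\Pi_\alpha .$$

For a nonnegative unit vector $v$, take the resource $|\rho^{1/2}\rangle\!\rangle$ with $\rho=\sum_jv_j^2\Pi_j/(d_jn_j)$. The protocol fails exactly in the boundary sectors, so $1-p=\sum_jq_jv_j^2$. Moreover
$$X:=\langle\!\langle I|S^{-1/2}\rho^{1/2}|I\rangle\!\rangle_{A_1C}=\sum_{\alpha\in Y_{N-1}}\frac{\sum_{j:\,\alpha\to j}v_j}{\sqrt{Nd_\alpha n_\alpha}}\,\Pi_\alpha,$$
and hence $f=(N/d^2)\operatorname{Tr}[X^\dagger X]=v^{\mathsf T}Tv$.

Choosing $v$ as the positive eigenvector for $\lambda'(\mu)$ gives equality in Eq. (15). By continuity, these protocols cover all success probabilities between $p_0$, at $\mu=1$, and the value at $\mu=0$. For larger $p$, Alice announces an arbitrary port in a fraction of the failed runs, which attains the bound with $\mu=0$. For smaller $p$, random discarding attains the bound with $\mu=1$. ∎

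For $\mu\ge1/d$ the matrices in Theorems 2 and 5 coincide. On this whole part of the curve, port-based teleportation is thus an optimal learning machine. This extends the coincidence found in Ref. [3] for exact retrieval.

## V. Conclusions

We have found the optimal fidelity for learning or inverting a group transformation at every probability of success. Parallel storage remains optimal throughout, and so does measure-and-rotate retrieval once it is preceded by a joint filter on the input and the memory. For a completely unknown unitary, the trade-off reduces to the largest eigenvalue of the teleportation matrix with a diagonal boundary term. The same method gives the optimal trade-off for port-based teleportation.

We proved the eigenvalue formula for one output copy of a gate in $\mathrm U(d)$. For several copies or other groups, the answer is the concave program (4), and it would be useful to know when an analogue of Lemma 4 holds. Families of gates that do not form a group are not covered by our argument.
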